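# Continuum Limits of Shapley Interactions for Hard Masks and ReLU Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Interaction maps show which regions of an input act jointly on the prediction of a neural operator. To be comparable across meshes, they must converge under refinement. The existing limit theorem for the Faithful Shapley Interaction Index (FSII) treats smooth functions of finitely many measures and gives the rate $\delta^{1/3}$ in the mesh size $\delta$. It covers neither the hard masks used in practice nor ReLU activations. We prove a limit theorem that needs no representation by measures and has the optimal rates $\delta^{1/2}$ and $\delta$. We then identify the limit under hard masks, which is governed by a two-phase version of the network. Finally, we show that for ReLU neural operators of any depth the order-two FSII converges on balanced meshes for almost every choice of biases, and that this is false from order three on.

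## 1 Introduction

Neural operators approximate solution maps of partial differential equations and can be evaluated on many discretizations of one domain (Li et al., 2021; Kovachki et al., 2023). Shapley-based explanations treat the cells of a mesh as players, so every mesh defines a different game. An explainer shared between meshes needs these games to have a common continuum description.

Anonymous (2026, Thm. 7) provide such a description for the FSII of games $f\circ\mu$, where $\mu$ consists of $m$ non-atomic measures and $f$ is $\ell$ times continuously differentiable. They also point out two gaps. Their experiments switch individual nodes on and off, which gives a family of games outside the theorem (their Section B.10). Moreover, their limit formula fails on a ReLU backbone (their Section B.3).

Our contributions are the following.

(i) We replace the representation $f\circ\mu$ by a weaker condition on the differences of the game itself. For the original games, the rate improves from $\delta^{1/3}$ to $\delta^{1/2}$ under the same hypothesis, and the factor $m$ becomes $\sqrt{\log(2m)}$. Smoother games converge at rate $\delta$. Both exponents are optimal (Theorem 3).

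(ii) We determine the limit for hard masks at every interaction order, with a linear rate. In general it differs from the path integral of the backbone's derivatives, and it has a singular part at the query point (Theorem 4).

(iii) We remove differentiability. For deep ReLU operators with smooth or hard masks, the order-two FSII converges for almost all biases, provided the cell masses are $O(1/n)$. The limit is explicit. Order two is the largest order for which this holds (Theorem 6).

## 2 Related Work

**Shapley interactions and their limits.** The FSII is due to Tsai et al. (2023). The closest work to ours is Anonymous (2026), whose mixture formula is our starting point. At order one, Stiller et al. (2026) obtain continuum limits for smooth operator games and suggest the theory of ReLU backbones as future work. Belahcen & Mussard (2026) prove a first-order limit for $C^1$ models with subdivided features.

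**Non-atomic games.** The diagonal formula goes back to Aumann & Shapley (1974), and Owen (1972) gave its finite counterpart through multilinear extensions. For values, there are extensions to Banach-space-valued measures (Milchtaich, 1998), to derivatives defined by refinement (Montrucchio & Semeraro, 2008), to games with atoms (Hart, 1973), and to nonsmooth games (Mertens, 1980; Neyman, 1981; Neyman & Smorodinsky, 2004). Hart (1980) handles nonsmooth market games by using cells of nearly equal mass, and we adopt a weaker form of this restriction. All of these results concern order one.

**Nonsmooth networks and tools.** Integrated Hessians (Janizek et al., 2021) deal with ReLU by smoothing the activation. It is classical that the distributional Hessian of a piecewise smooth function charges its interfaces; see Li et al. (2026) for a recent use in ReLU training. Our question is whether the finite interaction indices of the unsmoothed network converge to such an object. We borrow two-point Young measures (Ball, 1989), occupation densities (Geman & Horowitz, 1980), and Lindeberg's replacement argument (Chatterjee, 2006). The smooth rates parallel those for Bernstein polynomials (Lorentz, 1953).

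## 3 Background

### 3.1 Interactions for finitely many players

We view a game on $[n]$ as a function of $\xi\in\{0,1\}^n$. Put $\Delta_cF=F|_{\xi_c=1}-F|_{\xi_c=0}$ and $\Delta_T=\prod_{c\in T}\Delta_c$. Under $\mathbb E_t$ the coordinates are independent Bernoulli$(t)$ variables. Throughout, $\tau=t(1-t)$.

The FSII $\mathcal E_T(v,\ell)$ consists of the coefficients of the best degree-$\ell$ fit to $v$ under the Shapley kernel, constrained to be exact at the empty and full coalitions. We use it only through the following identity (Anonymous, 2026, Thm. 5; for $k=\ell$, Tsai et al., 2023). For $n\ge\max\{2,\ell\}$ and $1\le|T|=k\le\ell$,

$$\mathcal E_T(v,\ell)=\int_0^1\mathbb E_t[\Delta_Tv]\,w_k^{(\ell)}(t)\,dt.\tag{1}$$

Here $w_k^{(\ell)}$ is a polynomial of integral one that depends only on $k$ and $\ell$. In particular $w_1^{(2)}=4-6t$, $w_2^{(2)}=6\tau$, and $w_\ell^{(\ell)}$ is the Beta$(\ell,\ell)$ density. We abbreviate $w=w_k^{(\ell)}$ and $\|w\|=\int_0^1|w|\,dt$.

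We also use Parseval's identity and the Poincaré inequality on the biased cube (O'Donnell, 2014, Ch. 8):

$$\operatorname{Var}_tF=\sum_{T\ne\emptyset}\tau^{|T|}(\mathbb E_t\Delta_TF)^2\le\tau\sum_c\mathbb E_t(\Delta_cF)^2.\tag{2}$$

### 3.2 Continuum games

Let $\lambda$ be a non-atomic probability measure on $\Omega$, and let $v$ be a real function on measurable sets. A measurable partition $\pi=\{B_1,\dots,B_n\}$, always with $n\ge\max\{2,\ell\}$, defines the game $v_\pi$ on unions of cells. Write $\lambda_c=\lambda(B_c)$ and $\delta=\max_c\lambda_c$. For a tuple $T$ of distinct cells, put $B_T=\prod_{c\in T}B_c$ and $\lambda_T=\prod_{c\in T}\lambda_c$. Integrals over boxes are taken against products of $\lambda$.

Suppose $v=f\circ\mu$ with non-atomic probability measures $\mu_1,\dots,\mu_m$ and $f\in C^\ell([0,1]^m)$. Let $L_k$ and $\omega_k$ be the supremum and the modulus of continuity of $D^kf$, both in maximum norms, and let $\delta_\mu=\max_{i,c}\mu_i(B_c)$. Theorem 7 of Anonymous (2026) rests on the estimate

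$$\Big|\mathcal E_T(v_\pi,\ell)-\int_0^1D^kf(t\mathbf 1)\big[(\mu(B_c))_{c\in T}\big]\,w(t)\,dt\Big|\le\rho\,\|w\|\prod_{c\in T}|\mu(B_c)|_1,\tag{3}$$

with $\rho=\omega_k(2k\delta_\mu+\delta_\mu^{1/3})+\frac12mL_k\delta_\mu^{1/3}$. Its regional and pointwise limits follow by summing (3) and by dividing it by cell volumes.

### 3.3 Operator games

For networks, $\Omega$ is a compact metric space, $\lambda$ is Borel, and cells have positive mass. We list all scalar channels of all layers in feed-forward order and call them neurons.

**Definition 1 (Network game).** Fix continuous functions $\beta_j$ on $\Omega\times\{0,1\}$ and $\kappa_{ji}$ on $\Omega^2$, real weights $W_{ji}$, biases $b_j$, and activations $\sigma_j$, for $j\le J$ and $i<j$. A coalition $S$ determines

$$y_j(x)=\beta_j(x,1_S(x))+b_j+\sum_{i<j}\Big(W_{ji}z_i(x)+\int\kappa_{ji}(x,x')z_i(x')\,d\lambda(x')\Big),\qquad z_j=\sigma_j(y_j).$$

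The game at the query point $x^\star$ is $v(S)=z_J(x^\star)$. An *$\varepsilon$-discretization*, with $0\le\varepsilon\le1$, replaces each $\beta_j$ and $\kappa_{ji}$ by a Borel function within uniform distance $\varepsilon$. The cell containing $x^\star$ has index $*$.

Subtracting $v(\emptyset)$ would not change (1). Fourier neural operators have this form, with trigonometric polynomials as kernels. For a baseline $\bar u$ and an input $u_0$, the definition includes the following cases.

- **Hard masks.** Take $\beta_1(\cdot,0)=\bar u$ and $\beta_1(\cdot,1)=u_0$.
- **Smooth masks $\eta_i$**, as in Anonymous (2026, Def. 3). Take $z_1=1_S$, $\beta_2=\bar u$ and $\kappa_{21}(x,x')=(u_0-\bar u)(x)\sum_i\eta_i(x)\eta_i(x')/\int\eta_i\,d\lambda$.
- **Evaluation on nodes.** Suppose the players are unions of quadrature cells, and move each spatial argument of $\beta_j$ and $\kappa_{ji}$ to the node of its quadrature cell. For Lipschitz data, $\varepsilon$ is at most a constant times the largest diameter of these cells.

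## 4 Continuum Limits

### 4.1 Games without a representation

For pairwise disjoint sets $S,B_1,\dots,B_j$, put
$$\Delta_{B_1\dots B_j}v(S)=\sum_{I\subseteq[j]}(-1)^{j-|I|}\,v\Big(S\cup\bigcup_{l\in I}B_l\Big).$$
Let $M_j\in[0,\infty]$ be the least constant such that all these differences are bounded in absolute value by $M_j\prod_l\lambda(B_l)$.

**Definition 2 (Regular games).** Let $\omega$ be continuous, concave and nondecreasing, with $\omega(0)=0$. A game is *$k$-regular with modulus $\omega$* if $M_k<\infty$ and, whenever both differences are defined,
$$|\Delta_{B_1\dots B_k}v(S)-\Delta_{B_1\dots B_k}v(S')|\le\omega\big(\lambda(S\triangle S')\big)\prod_l\lambda(B_l).$$

**Theorem 3 (Fields and optimal rates).** *Let $1\le k\le\ell$ and let $v$ be $k$-regular with modulus $\omega$.*

*(i) There is a unique $\iota_k\in L^\infty(\lambda^{\otimes k})$ such that, for every partition, the errors $\mathrm{err}_T=\mathcal E_T(v_\pi,\ell)-\int_{B_T}\iota_k$ satisfy*
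$$\sum_T|\mathrm{err}_T|\le\|w\|\inf_{0<r\le1/2}\Big(\frac{\omega(\delta)}r+2\omega(r)+\omega(k\delta)\Big).$$
*The sum runs over ordered $k$-tuples of distinct cells. The bound tends to zero with $\delta$, and it is $O(\sqrt\delta)$ for linear $\omega$.*

*(ii) If $M_{k+1}$ and $M_{k+2}$ are finite, then $|\mathrm{err}_T|\le\|w\|\,(kM_{k+1}+M_{k+2}/8)\,\delta\,\lambda_T$.*

*(iii) Every game $f\circ\mu$ with $f\in C^k$ is $k$-regular for $\lambda=\frac1m\sum_i\mu_i$, and (3) holds with*
$$\rho=2\,\omega_k\Big(k\delta_\mu+\sqrt{\tfrac12\delta_\mu\log(2m)}\Big).$$
*If $f\in C^{k+2}$, it also holds with $\rho=(kmL_{k+1}+m^2L_{k+2}/8)\,\delta_\mu$.*

*(iv) At $k=\ell$, the following exponents of the mesh size are optimal: $1/2$ in (i), $1$ in (ii), and $\alpha/2$ in (iii) for $\alpha$-Hölder $D^kf$ with $0<\alpha\le1$.*

*Proof sketch (full proof in Section A.1).* The multilinear extension of any finer game interpolates $v_\pi$. A replacement argument compares the two games, uniformly in the refinement. A weak-$*$ cluster point gives the field. □

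### 4.2 Hard masks

A random hard mask of density $t$ makes the input oscillate between $\bar u$ and $u_0$. Integral layers average this oscillation, whereas pointwise activations see its two values separately. We therefore keep both values.

A *site* is a pair $\theta=(x,s)\in\Omega\times\{0,1\}$. For a function $\phi$ on sites, write $[\phi](x)=\phi(x,1)-\phi(x,0)$. For measurable $a:\Omega\to[0,1]$, define the measure $\lambda_a$ by $\int\phi\,d\lambda_a=\int(\phi(\cdot,0)+a[\phi])\,d\lambda$. The *two-phase network* is

$$y_j(\theta)=\beta_j(\theta)+b_j+\sum_{i<j}\Big(W_{ji}z_i(\theta)+\int\kappa_{ji}(x,x')z_i(\theta')\,d\lambda_a(\theta')\Big),\qquad z_j=\sigma_j(y_j).\tag{4}$$

Put $G^s(a)=z_J(x^\star,s)$. Induction over the neurons gives $v(S)=G^{1_S(x^\star)}(1_S)$. We denote by $\nabla^kG^s(a)$ the kernel on $\Omega^k$ of the $k$-th derivative in $a$, which is computed by the recursion (11). For constant $a=t$, define

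$$\begin{aligned}\iota_k&=\int_0^1\big((1-t)\nabla^kG^0(t)+t\nabla^kG^1(t)\big)\,w_k^{(\ell)}(t)\,dt,\\ \alpha_k&=\int_0^1\nabla^{k-1}(G^1-G^0)(t)\,w_k^{(\ell)}(t)\,dt.\end{aligned}\tag{5}$$

**Theorem 4 (Two-phase fields).** *Suppose all activations are $C^{\ell+2}$. There is a constant $C$, depending only on the network and $\ell$, such that for every partition, every $\varepsilon$-discretization and every $k\le\ell$,*

$$\Big|\mathcal E_T-\int_{B_T}\iota_k\Big|\le C(\delta+\varepsilon)\lambda_T,\qquad\Big|\mathcal E_{U\cup\{*\}}-\int_{B_U}\alpha_k\Big|\le C(\delta+\varepsilon)\lambda_U.\tag{6}$$

*Here $|T|=k$, $|U|=k-1$, and neither contains $*$. If the activations are only $C^\ell$, then (6) holds with a factor that tends to zero with $\delta+\varepsilon$ in place of $C(\delta+\varepsilon)$.*

*Proof sketch (full proof in Section A.2).* Condition on the query cell. The two-phase network then interpolates the game and has bounded derivative kernels, so the replacement argument applies. □

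The term $\alpha_k$ is the singular part of the limit. For example, $\alpha_1$ is a point mass at $x^\star$, and $\alpha_2$ lives on the pairs that contain $x^\star$.

### 4.3 ReLU backbones

Now let $\sigma_j(y)=y_+$ for $j$ in a set $\mathcal K$, and let the other activations be the identity.

To treat the query point together with the other sites, add isolated copies $\theta^0,\theta^1$ of $(x^\star,0),(x^\star,1)$ to the site space, and call the result $\Theta$. Let $\nu$ equal $\lambda$ on each phase and give mass one to each copy. The measures $\lambda_a$ give the copies no mass. On the compact space $\mathsf X=[0,1]\times\Theta$, put $\Lambda=dt\otimes\nu$. From now on, $y_j$ and $z_j$ are the continuous functions of $e=(t,\theta)\in\mathsf X$ given by (4) with $a=t$.

The gates are $\chi_j=1[y_j>0]$ for $j\in\mathcal K$ and $\chi_j=1$ otherwise. For a family $\phi=(\phi_i)$ of functions on $\mathsf X$, write
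$$\mathcal T_j\phi(t,\theta)=\sum_{i<j}\Big(W_{ji}\phi_i(t,\theta)+\int\kappa_{ji}(x,x')\phi_i(t,\theta')\,d\lambda_t(\theta')\Big).$$
A forward pass defines gradients $g_j(e)\in C(\Omega)$ and bounded kernels $Q_j(e)$ on $\Omega^2$:

$$\begin{aligned}g_j(e)(p)&=\sum_{i<j}\kappa_{ji}(x,p)\,[z_i](t,p)+\mathcal T_j(\chi g)(e)(p),\\ Q_j(e)(p,q)&=\sum_{i<j}\Big(\kappa_{ji}(x,p)\,[\chi_ig_i](t,p)(q)+\kappa_{ji}(x,q)\,[\chi_ig_i](t,q)(p)\Big).\end{aligned}\tag{7}$$

A backward pass starts from $A_J^s=1[\theta=\theta^s]$ and defines, for $i<J$,

$$A_i^s(t,\theta)=\sum_{j>i}\Big(W_{ji}(\chi_jA_j^s)(t,\theta)+\frac{d\lambda_t}{d\nu}(\theta)\int\kappa_{ji}(x',x)(\chi_jA_j^s)(t,\theta')\,d\nu(\theta')\Big).\tag{8}$$

Put $A_j=(1-t)A_j^0+tA_j^1$.

**Definition 5 (Generic biases).** A point $(t,\theta)$ is *clear of* $i\in\mathcal K$ if $y_i(t,\theta)\ne0$ and $y_i(t,\cdot)\ne0$ holds $\nu$-almost everywhere. Every point is clear of the identity neurons. The biases are *generic* if, for every $j\in\mathcal K$:

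- **(G1)** There is a finite measure $\Gamma_j$ on $\mathsf X$ such that $h^{-1}\int_{\{y_j\in hI\}}\phi\,d\Lambda\to|I|\int\phi\,d\Gamma_j$ as $h\downarrow0$, for all continuous $\phi$ and bounded intervals $I$.
- **(G2)** $\Gamma_j$-almost every point is clear of all $i\ne j$.

The measure $\Gamma_j$ lives on the set where neuron $j$ switches. This set need not be a smooth surface.

**Theorem 6 (ReLU fields).**

*(i) Whatever the other network data, Lebesgue-almost every $(b_j)_{j\in\mathcal K}$ is generic.*

*(ii) Let the biases be generic and $\ell=2$. Take any sequence of partitions into $n\to\infty$ cells with $\delta=O(1/n)$ and largest diameter tending to zero, and any discretizations with $\varepsilon=o(n^{-1/2})$. Then*
$$\sum_{c\ne d,\;c,d\ne*}\Big|\mathcal E_{\{c,d\}}-\int_{B_c\times B_d}\Phi\Big|\longrightarrow0,$$
*where $\Phi$ is the bounded field*

$$\Phi=\sum_{j=1}^J\int_{\mathsf X}6\tau A_j\chi_jQ_j\,d\Lambda+\sum_{j\in\mathcal K}\int_{\mathsf X}6\tau A_j\;g_j\otimes g_j\,d\Gamma_j.\tag{9}$$

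*The singletons and the pairs containing $*$ satisfy (6) with a uniform $o(1)$ in place of $C(\delta+\varepsilon)$. Their limits are given by (5) with $\nabla G^s(t)=(\chi_Jg_J)(t,\theta^s)$.*

*(iii) For every $\ell\ge3$ there is a network on $[0,1]$, with $C^1$ data and a single ReLU neuron, with the following property. For almost every bias of that neuron in $[-1,1]$, the third-order FSII summed over three fixed disjoint intervals is unbounded along the dyadic partitions.*

*Proof sketch (full proofs in Sections A.3–A.5).* Pre-activations fluctuate by $h=n^{-1/2}$ around their two-phase values. By (2), a ReLU contributes a pair field of size at most $O(h^{-1})$, concentrated where $|y_j|=O(h)$. Condition (G1) turns this contribution into an integral against $\Gamma_j$. Condition (G2) lets us linearize the other neurons there. Both conditions follow by varying one bias at a time. Order three would require a derivative of the occupation density, which need not exist. □

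The condition on $\varepsilon$ holds for exact integration in any dimension. For Lipschitz data, it also holds with one player per node on uniform one-dimensional grids, and in any dimension when the quadrature is sufficiently finer than the players.

## 5 Examples

All examples use Lebesgue measure on $[0,1]$ and $\ell=2$.

**The two phases are needed.** Let $\hat{\mathcal F}(u)=\big(\int(u-u^2)\,d\lambda\big)^2$, $\bar u=0$ and $u_0=1$. The hard-mask game vanishes identically, and so do the fields (5). The hard-mask path formula of Anonymous (2026, Section B.2) instead assigns, on every mesh, the pair density
$$\int_0^12(1-2t)^2\,6\tau\,dt=\frac25.$$
Its error therefore need not vanish under refinement, even for a polynomial backbone.

**The switching term is needed.** Let $v(S)=(\lambda(S)-r)_+$ with $0<r<1$. The Hessian vanishes wherever it exists. Theorem 6 gives $\iota_1=(1-r)(1-3r)$ and $\Phi=6r(1-r)$, the latter entirely from the second sum in (9). As efficiency requires, $\iota_1+\Phi/2=1-r$.

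**Some biases must be excluded.** Let $v(S)=\big(\int_S(2x-1)\,dx\big)_+$, for which the whole path lies on the switching set. On uniform partitions, the total absolute pair attribution grows like $\sqrt n$ (Section A.5).

## 6 Conclusion and Discussion

The FSII has a continuum limit without a finite-dimensional representation, under hard masks, and, at order two, for generic ReLU networks. For amortized explainers, the limit suggests adding a separate head for the query point, since densities alone cannot represent the singular part.

**Limitations.** Theorems 3 and 4 allow arbitrary partitions, whereas Theorem 6 needs cell masses $O(1/n)$ and gives no rate. Its quadrature condition does not in general cover one player per node in dimension two or higher. The bias condition is a statement for each fixed input and query point, and we do not prove that training produces generic biases. Removing the mesh and quadrature conditions is left for future work.

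## A Proofs

### A.1 Proof of Theorem 3 (fields and optimal rates)

Write $|a|_\lambda=\sum_c\lambda_c|a_c|$. For $a\in[0,1]^n$, let $\xi^a$ have independent Bernoulli$(a_c)$ coordinates. Generating them from common uniform variables gives $\mathbb E|\xi^a-\xi^{a'}|_\lambda=|a-a'|_\lambda$.

**Lemma 7 (Rounding).** *Let $0\le\lambda_c\le\delta$, $\sum_c\lambda_c\le1$ and $V\in C^k([0,1]^n)$. For $|T|=k$, put $D_T=\mathbb E_t\Delta_TV-\partial_TV(t\mathbf 1)$.*

*(a) Let $k\ge0$ and $V\in C^{k+2}$. Suppose $|\partial_{c_1}\cdots\partial_{c_j}V|\le M_j\prod_l\lambda_{c_l}$ for $j=k+1,k+2$, with repeated indices allowed. Then $|D_T|\le(kM_{k+1}+M_{k+2}/8)\,\delta\lambda_T$.*

*(b) Let $k\ge1$. Suppose $|\partial_TV(a)-\partial_TV(a')|\le\lambda_T\,\omega(|a-a'|_\lambda)$ for all $k$-sets $T$. Then, for $|U|=k-1$ and $0<r\le1/2$,*
$$\sum_{c\notin U}|D_{U\cup\{c\}}|\le\lambda_U\big(\omega(\delta)/r+2\omega(r)+\omega(k\delta)\big).$$

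*Proof.* On $[0,1]$, a function $\phi$ differs from its linear interpolant by at most $\frac14\operatorname{osc}\phi'$, and by at most $\frac18\sup|\phi''|$. Replacing $a_c$ by $\xi_c^a$ one coordinate at a time gives

$$|\mathbb EH(\xi^a)-H(a)|\le\tfrac14\sum_c\operatorname{osc}_c\partial_cH,\qquad|\mathbb EH(\xi^a)-H(a)|\le\tfrac18\sum_c\sup|\partial_c^2H|,\tag{10}$$

for $H\in C^1$ and $H\in C^2$, respectively. Here $\operatorname{osc}_c$ is the largest oscillation along coordinate $c$.

(a) Let $H=\Delta_TV=\int_{[0,1]^T}\partial_TV\,da_T$, a function of the coordinates outside $T$. By (10),
$$|\mathbb E_tH-H(t\mathbf 1)|\le\tfrac18M_{k+2}\lambda_T\sum_c\lambda_c^2\le\tfrac18M_{k+2}\lambda_T\delta.$$
Moving the coordinates in $T$ to $t$ changes $\partial_TV$ by at most $kM_{k+1}\lambda_T\delta$.

(b) Let $H=\Delta_UV$ and $\bar H(a)=\mathbb EH(\xi^a)$. The function $\partial_cH$ has modulus $\lambda_U\lambda_c\omega$. By the coupling and Jensen's inequality, so does $\partial_c\bar H(a)=\mathbb E\Delta_cH(\xi^a)$. By (10), the difference $D=\bar H-H$ satisfies $|D|\le\lambda_U\omega(\delta)/4$.

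For any set $I$ of remaining coordinates, one of the points $t\mathbf 1\pm r1_I$ lies in the cube. The mean value theorem on the segment to that point gives
$$\Big|\sum_{c\in I}\partial_cD(t\mathbf 1)\Big|\le\lambda_U\Big(\frac{\omega(\delta)}{2r}+2\omega(r)\sum_{c\in I}\lambda_c\Big).$$
Apply this separately to the coordinates with positive and negative derivative, and add the results. Finally, $\partial_c\bar H(t\mathbf 1)=\mathbb E_t\Delta_{U\cup\{c\}}V$, and $\partial_cH(t\mathbf 1)$ is within $\lambda_U\lambda_c\omega(k\delta)$ of $\partial_{U\cup\{c\}}V(t\mathbf 1)$. □

*Proof of Theorem 3(i) and (ii).* For a partition $\pi'$, let $\iota_{\pi'}$ equal $\mathcal E_{T'}(v_{\pi'},\ell)/\lambda_{T'}$ on each box of distinct cells with positive mass, and zero elsewhere. By (1), $|\mathcal E_{T'}|\le\|w\|M_k\lambda_{T'}$. These functions therefore form a bounded net in $L^\infty$, directed by refinement. Let $\iota_k$ be a weak-$*$ cluster point.

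Fix $\pi$ and a refinement $\pi'$. Let $V(a)$ be the expected worth when each fine cell inside $B_c$ is included independently with probability $a_c$. This polynomial agrees with $v_\pi$ on $\{0,1\}^n$. By the chain rule, $\partial_{c_1}\cdots\partial_{c_j}V$ is the sum of the expected differences over all choices of distinct fine cells inside $B_{c_1},\dots,B_{c_j}$.

It follows that $V$ satisfies the hypothesis of Lemma 7(a) when the constants are finite. It satisfies that of Lemma 7(b) by Definition 2, the coupling on fine cells, and Jensen's inequality. The same formula and (1) give
$$\int_0^1\partial_TV(t\mathbf 1)\,w(t)\,dt=\int_{B_T}\iota_{\pi'}.$$
Integrate Lemma 7 against $|w|$, and in (b) use $\sum_U\lambda_U\le1$. This proves both bounds with $\iota_{\pi'}$ in place of $\iota_k$. Each bound is a weak-$*$ closed condition that holds for all refinements of $\pi$, so it holds for $\iota_k$.

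For uniqueness, suppose two bounded fields both have $\sum_T|\mathrm{err}_T|\to0$ as $\delta\to0$. By non-atomicity, any measurable rectangle is a union of boxes of a partition with arbitrarily small $\delta$. Boxes with a repeated cell have total mass at most $\binom k2\delta$. The two fields thus have equal integrals over all rectangles and agree almost everywhere. □

*Proof of (iii).* The fundamental theorem of calculus gives
$$\Delta_{B_1\dots B_j}v(S)=\int_{[0,1]^j}D^jf\Big(\mu(S)+\sum_l\zeta_l\mu(B_l)\Big)[\mu(B_1),\dots,\mu(B_j)]\,d\zeta.$$
Since $|\mu(B)|_1=m\lambda(B)$, we get $M_j\le m^jL_j$. We also get $k$-regularity, with the least concave majorant of $r\mapsto m^k\omega_k(mr)$ as modulus.

In $\mathbb E_t\Delta_Tv_\pi$, the argument of $D^kf$ is
$$Y=t\mathbf 1+\sum_{c\notin T}(\xi_c-t)\mu(B_c)+\sum_{c\in T}(\zeta_c-t)\mu(B_c).$$
By Hoeffding's lemma, each coordinate of the first sum is sub-Gaussian with variance factor $\delta_\mu/4$. The expected maximum of their absolute values is therefore at most $\sqrt{\delta_\mu\log(2m)/2}$ (Boucheron et al., 2013, Sec. 2.5). Hence
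$$\mathbb E|Y-t\mathbf 1|_\infty\le r:=k\delta_\mu+\sqrt{\delta_\mu\log(2m)/2}.$$
On a convex domain, $\omega_k(r')\le(1+r'/r)\,\omega_k(r)$. Thus $\mathbb E\|D^kf(Y)-D^kf(t\mathbf 1)\|_\infty\le2\omega_k(r)$, and (1) gives the first value of $\rho$.

The uniqueness argument now shows that $\int_{B_T}\iota_k$ is the integral in (3). Part (ii), together with $\delta\le\delta_\mu$, gives the second value of $\rho$. □

*Proof of (iv).* Let $\mu_1,\mu_2$ be uniform on the two halves of $[0,1]$, and cut each half into $N$ equal cells. Take $f(a)=(a_1-a_2)_+^{k+\alpha}$. Its field is zero, because $D^kf$ vanishes on the diagonal. For $T$ in the first half, $N^k\mathcal E_T$ is a fixed positive multiple of $\int_0^1\mathbb E(Y_1-Y_2)_+^\alpha\,w\,dt$, where the expectation includes uniform $\zeta$.

The variable $\sqrt N(Y_1-Y_2)$ converges in law to $\mathcal N(0,2\tau)$, and $w>0$ on $(0,1)$. Fatou's lemma gives $\liminf N^{k+\alpha/2}\mathcal E_T>0$. This settles (iii). Taking $\alpha=1$ and summing over these $T$ settles (i). For (ii), the same argument with $f(a)=(a_1-a_2)^{k+2}$ gives $\liminf N^{k+1}\mathcal E_T>0$. □

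### A.2 Proof of Theorem 4 (two-phase fields)

For $p\in\Omega^k$, let $p_I$ denote a subtuple and $p_{-l}$ the tuple without $p_l$. Since $\lambda_a$ is affine in $a$, the product and chain rules applied to (4) give, for $k\ge1$,

$$\begin{aligned}\nabla^ky_j(\theta)(p)&=\sum_{i<j}\Big(W_{ji}\nabla^kz_i(\theta)(p)+\int\kappa_{ji}(x,x')\nabla^kz_i(\theta')(p)\,d\lambda_a(\theta')\\&\qquad\qquad+\sum_{l=1}^k\kappa_{ji}(x,p_l)\big[\nabla^{k-1}z_i(\cdot)(p_{-l})\big](p_l)\Big),\\ \nabla^kz_j(\theta)(p)&=\sum_{\mathcal P}\sigma_j^{(|\mathcal P|)}(y_j(\theta))\prod_{I\in\mathcal P}\nabla^{|I|}y_j(\theta)(p_I).\end{aligned}\tag{11}$$

Here $\mathcal P$ runs over the set partitions of $[k]$. By induction on $j$, the fields and their kernels up to order $\ell+2$ are bounded uniformly in $a$ and in the discretization. These bounds also justify differentiating under the integrals. The same induction shows that discretization changes the fields and the kernels up to order $\ell+1$ by $O(\varepsilon)$.

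For the discretized network, let $V^s(a_1,\dots,a_n)=G^s(\sum_ca_c1_{B_c})$. Its partial derivatives, including repeated ones, are integrals of the kernels over the corresponding boxes. Moreover, $v_\pi(\xi)=V^{\xi_*}(\xi)$.

Let $*\notin U$ and $|U|\le\ell$. Apply Lemma 7(a) to $V^s$ with $a_*=s$ fixed. Then move $a_*$ to $t$, at a cost of $O(\delta\lambda_U)$, and remove the discretization. This gives
$$\mathbb E_t[\Delta_Uv_\pi\mid\xi_*=s]=\int_{B_U}\nabla^{|U|}G^s(t)+O\big((\delta+\varepsilon)\lambda_U\big).$$
Averaging over $s$ yields $\mathbb E_t\Delta_Uv_\pi$, and subtracting the two cases yields $\mathbb E_t\Delta_{U\cup\{*\}}v_\pi$. Now (1) proves (6).

If the activations are only $C^\ell$, approximate them by polynomials in the $C^\ell$ norm on a sufficiently large compact interval. By (11), the kernels up to order $\ell$ converge uniformly in $a$ and in the discretization. Each $\Delta_UV^s/\lambda_U$ is an average of such a kernel. The normalized coefficients in (6) and their proposed limits therefore converge uniformly over all partitions. The claim follows from the polynomial case. □

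### A.3 Proof of Theorem 6(i) (generic biases)

We first check measurability, so that Fubini's theorem applies. Fix a countable set $\mathcal D$ that contains $1$ and is dense among the nonnegative continuous functions on $\mathsf X$. By approximation and monotonicity, (G1) holds exactly when, for each $\phi\in\mathcal D$, the expressions for $I=[0,1]$ and $I=[-1,0]$ have a common finite limit along $h=1/N$. Since $y_j$ is jointly continuous in $(b,e)$, this is a Borel condition on $b$, and $b\mapsto\Gamma_j$ is a measurable kernel. The set of $(b,e)$ with $e$ not clear of $i$ is Borel. Hence (G2) is a Borel condition as well.

*Condition (G1).* Fix all biases except $b_j$ and write $y_j=\hat y_j+b_j$. The function $\hat y_j$ depends only on earlier biases. Disintegrate $\Lambda$ into probability measures $\Lambda^r$ on the level sets $\{\hat y_j=r\}$. Let $\varrho$ be the density of the absolutely continuous part of the image of $\Lambda$ under $\hat y_j$.

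For $\phi\in\mathcal D$, the absolutely continuous part of the image of $\phi\Lambda$ has density $\varrho(r)\int\phi\,d\Lambda^r$. By Lebesgue's differentiation theorem, the distribution function of this image has that derivative at almost every $r$. Thus (G1) holds for almost every $b_j$, with $\Gamma_j=\varrho(-b_j)\Lambda^{-b_j}$. For each fixed Borel set $N$, we also obtain

$$\int_{\mathbb R}\Gamma_j(N)\,db_j\le\Lambda(N).\tag{12}$$

*Condition (G2).* Let $N_i$ be the set of points not clear of $i\in\mathcal K$.

Suppose $i<j$. Then $N_i$ does not depend on $b_j$. Condition (G1) for $i$ forces $\Lambda\{y_i=0\}=0$, so $\Lambda(N_i)=0$ by Fubini's theorem. By (12), $\Gamma_j(N_i)=0$ for almost every $b_j$.

Suppose $i>j$. Then $\Gamma_j$ does not depend on $b_i$. A fixed point $(t,\theta)$ lies in $N_i$ only if $-b_i$ equals $\hat y_i(t,\theta)$ or is an atom of the image of $\nu$ under $\hat y_i(t,\cdot)$. This leaves countably many values of $b_i$. Hence $\int\Gamma_j(N_i)\,db_i=0$. □

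### A.4 Proof of Theorem 6(ii) (ReLU fields)

**Setup.** Put $h=n^{-1/2}$, so that $\lambda_c\le Ch^2$ and $\varepsilon=o(h)$. Constants may depend on the network and the sequence, but not on $n$, $e$ or the cells.

Fix $s\in\{0,1\}$ and freeze $\xi_*=s$. Differences are taken only in the other coordinates. Expectations, standard deviations $\operatorname{sd}$ and norms $\|\cdot\|_p$ refer to their Bernoulli$(t)$ law.

Let $Y_j(\theta)$ and $Z_j(\theta)$ be the fields (4) of the discretized network at $a=\sum_c\xi_c1_{B_c}$. Then $v_\pi=Z_J(\theta^s)$. Marking discretized data by a superscript $n$, we have

$$\begin{aligned}Y_j(\theta)&=\beta_j^n(\theta)+b_j+\sum_{i<j}\Big(W_{ji}Z_i(\theta)+\sum_c\int_{B_c}\kappa^n_{ji}(x,x')Z_i(x',\xi_c)\,d\lambda(x')\Big)\\&=\beta^n_j(\theta)+b_j+\mathcal T_j^nZ+\sum_c(\xi_c-t)U_c,\end{aligned}\tag{13}$$

where $U_c=\sum_{i<j}\int_{B_c}\kappa^n_{ji}(x,x')[Z_i](x')\,d\lambda(x')$. Since the activations are Lipschitz, induction gives

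$$|Y_j|+|Z_j|\le C,\qquad|\Delta_cY_j|+|\Delta_cZ_j|\le C\lambda_c.\tag{14}$$

We write $o_j$ for any uniformly bounded sequence of Borel functions $F_n$ on $\mathsf X$ such that $F_n(e_n)\to0$ whenever $e_n\to e$ and $e$ is clear of all $i<j$. If $(t,\theta)$ is clear of a neuron, then so is $(t,\theta')$ for $\nu$-almost every $\theta'$. By dominated convergence, $\int o_j(t,\theta')\,d\nu(\theta')$ is therefore again $o_j$.

The same observation, used inductively in (7) and (8), gives two continuity facts:

- The bounded map $g_j:\mathsf X\to C(\Omega)$ is continuous at points clear of all $i<j$.
- The bounded function $A_j^s$ is continuous at points clear of all $i>j$.

Finally, (G1) implies

$$\Lambda\{|y_j|\le r\}\le Cr\qquad(r>0,\ j\in\mathcal K).\tag{15}$$

In particular, $\Lambda$-almost every point is clear of all neurons.

Define the remainder $R_j=Z_j-\chi_jY_j$, which vanishes for $j\notin\mathcal K$.

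**Lemma 8 (Values).** *For every finite $p\ge1$,*
$$\|Y_j-y_j\|_p+\|Z_j-z_j\|_p\le C_ph,\qquad\|R_j\|_2\le\frac{Ch}{(1+|y_j|/h)^2},\qquad\mathbb EY_j-y_j=h\,o_j.$$

*Proof.* For $c\ne*$ we have $\mathbb E[(\xi_c-t)U_c]=\tau\,\mathbb E\Delta_cU_c=O(\lambda_c^2)$. Also $U_*=O(h^2)$. Subtracting (4) from the expectation of (13) gives

$$\mathbb EY_j-y_j=\mathcal T_j(\mathbb EZ-z)+O(h^2+\varepsilon).\tag{16}$$

Assume the lemma for all $i<j$. Then (16) is $O(h)$. By (14), the bounded differences inequality gives $\mathbb P(|Y_j-\mathbb EY_j|>rh)\le2e^{-r^2/C}$ (Boucheron et al., 2013, Thm. 6.2). This proves the first bound.

If $R_j\ne0$, then zero lies between $Y_j$ and $y_j$. In that case both $|R_j|$ and $|y_j|$ are at most $D=|Y_j-y_j|$. Thus
$$|R_j|\le D\,(1+D/h)^2(1+|y_j|/h)^{-2},$$
and the second bound follows from the first with $p=6$.

For $i<j$, the second bound and continuity of $y_i$ give $\mathbb ER_i=h\,o_j$. Hence $\mathbb EZ_i-z_i=\chi_i(\mathbb EY_i-y_i)+\mathbb ER_i=h\,o_j$. Inserting this into (16) proves the last claim. □

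**Lemma 9 (First differences).** *Put $\gamma_{j,c}(e)=\int_{B_c}g_j(e)\,d\lambda$ and $X_j=\sum_{c\ne*}\gamma_{j,c}(\xi_c-t)$. Then*
$$\max_{c\ne*}\frac{\|\Delta_cY_j-\gamma_{j,c}\|_2}{\lambda_c}=o_j,\qquad\max_{c\ne*}\frac{\|\Delta_cZ_j-\chi_j\gamma_{j,c}\|_2}{\lambda_c}=o_{j+1},$$
*and $\|Y_j-y_j-X_j\|_2=h\,o_j$.*

*Proof.* We use induction on $j$. By the first line of (13) and by (14),
$$\Delta_cY_j=\sum_{i<j}\Big(W_{ji}\Delta_cZ_i+\int_{B_c}\kappa_{ji}^n[Z_i]\,d\lambda+\sum_{d\ne c}\int_{B_d}\kappa_{ji}^n\,(\Delta_cZ_i)(x',\xi_d)\,d\lambda(x')\Big)+O(\lambda_c^2).$$
Replace $\kappa^n$ by $\kappa$, $[Z_i]$ by $[z_i]$, and $\Delta_cZ_i$ by $\chi_i\gamma_{i,c}$. By Lemma 8, the induction hypothesis and Minkowski's inequality, the $L^2$ error is $\lambda_co_j$, uniformly in $c$.

The sum over $d$ now has independent terms of size $O(\lambda_c\lambda_d)$. In $L^2$, it is therefore within $O(h\lambda_c)$ of $\int\kappa_{ji}\chi_i\gamma_{i,c}\,d\lambda_t$. By (7), the resulting deterministic expression is $\gamma_{j,c}$. This proves the first claim.

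For $j\in\mathcal K$, we have $\Delta_cZ_j=\chi_j\Delta_cY_j$ unless $|Y_j-y_j|+Ch^2\ge|y_j|$. By Lemma 8, this event has probability $o_{j+1}$. Together with (14), this proves the second claim, which is immediate for identity neurons.

Finally, (2) and the first claim give $\operatorname{sd}(Y_j-X_j)\le(\sum_c\lambda_c^2)^{1/2}o_j=h\,o_j$. Lemma 8 controls the mean. □

To handle pairs, let $PF$ be the step function on $\Omega^2$ equal to $\tau\,\mathbb E\Delta_c\Delta_dF/(\lambda_c\lambda_d)$ on $B_c\times B_d$ for distinct $c,d\ne*$, and zero elsewhere. The omitted boxes have total mass at most $3\delta$. The linear map $P$ annihilates affine functions of $\xi$. By Cauchy–Schwarz and (2),

$$\|PF\|_{L^1}\le2n\operatorname{sd}(F).\tag{17}$$

The factor $\tau$, supplied by the FSII weight $w_2^{(2)}=6\tau$, makes this bound uniform in $t$.

**Lemma 10 (Pair recursion).** *We have*
$$PZ_j=\chi_j\mathcal T_j(PZ)+\tau\chi_jQ_j+PR_j+\mathrm{rem}_j,\qquad\int_{\mathsf X}\|\mathrm{rem}_j\|_{L^1}\,d\Lambda\to0.$$

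*Proof.* Apply $P$ to the second line of (13). By (17) and Lemma 8, $\|PZ_i\|_{L^1}\le C/h$. Replacing $\mathcal T_j^n$ by $\mathcal T_j$ thus costs $O(\varepsilon/h)=o(1)$, and the term with $U_*$ costs $O(h)$.

For any function $U$ of $\xi$, we have $\Delta_c((\xi_c-t)U)=(1-t)U|_{\xi_c=1}+tU|_{\xi_c=0}$ and $\mathbb E[(\xi_c-t)U]=\tau\,\mathbb E\Delta_cU$. Consequently,
$$\begin{aligned}\mathbb E\Delta_c\Delta_d\sum_{l\ne*}(\xi_l-t)U_l={}&\big(\mathbb E\Delta_dU_c+\mathbb E\Delta_cU_d\big)\\&+(1-2t)\,\mathbb E\Delta_c\Delta_d(U_c+U_d)\\&+\tau\sum_{l\ne*}\mathbb E\Delta_c\Delta_d\Delta_lU_l.\end{aligned}$$

By Cauchy–Schwarz in $d$ and (2), the second line contributes an $L^1$ norm of at most
$$2\sqrt n\sum_{c\ne*}\|\Delta_cU_c\|_2\le C\sqrt n\sum_c\lambda_c^2=O(h).$$

Lemma 9 gives $\operatorname{sd}(\Delta_lU_l)\le\lambda_l\int_{B_l\times\{0,1\}}o_j\,d\nu$, with the same nonnegative $o_j$ for all $l$. By (17), the third line contributes at most $2n\delta\int o_j\,d\nu=o_j$.

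Again by Lemma 9, the first line equals $\int_{B_c\times B_d}Q_j$, up to errors whose absolute values sum to $o_j$. For each $e$, the box averages of the bounded function $Q_j(e)$ converge to it in $L^1$. Indeed, averaging is a contraction, and it converges on the dense set of continuous functions because the diameters vanish.

Thus $PY_j-\mathcal T_j(PZ)-\tau Q_j$ has bounded $L^1$ norm, and this norm tends to zero $\Lambda$-almost everywhere. Dominated convergence and $PZ_j=\chi_jPY_j+PR_j$ finish the proof. □

The next lemma uses the extended continuous mapping theorem (Billingsley, 1968, Thm. 5.5) in the following form. Suppose finite measures $\Lambda_n$ converge weakly to $\Lambda_\infty$ on a compact metric space. Suppose the Borel functions $F_n$ are uniformly bounded and that, for $\Lambda_\infty$-almost every $u$, $F_n(u_n)\to F(u)$ whenever $u_n\to u$. Then $\int F_n\,d\Lambda_n\to\int F\,d\Lambda_\infty$.

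**Lemma 11 (Switching term).** *Let $j\in\mathcal K$, and let $\phi$ be a bounded Borel function that is continuous at $\Gamma_j$-almost every point. Then, in $L^1(\Omega^2)$,*
$$\int_{\mathsf X}\phi\,PR_j\,d\Lambda\longrightarrow\int_{\mathsf X}\tau\phi\;g_j\otimes g_j\,d\Gamma_j.$$

*Proof.* Fix $K\ge1$. Below, $C$ and unsubscripted $O(\cdot)$ do not depend on $K$.

*Truncation.* Split $\{|y_j|>Kh\}$ into dyadic shells. By (17), Lemma 8 and (15),
$$\int_{\{|y_j|>Kh\}}\|PR_j\|_{L^1}\,d\Lambda\le\frac Ch\sum_{l\ge0}(2^lK)^{-2}\,2^{l+1}Kh\le\frac CK.$$
Let $\Lambda_n$ be the image of $h^{-1}\Lambda|_{\{|y_j|\le Kh\}}$ under $e\mapsto(e,y_j(e)/h)$. By (G1), $\Lambda_n$ converges weakly to $\Gamma_j\otimes dr$ on $\mathsf X\times[-K,K]$. Its mass is at most $CK$. It remains to evaluate $\int\phi\,hPR_j\,d\Lambda_n$.

*Smoothing.* Let $\psi$ be a smooth probability density supported in $[-K^{-2},K^{-2}]$, and put $\varsigma=(\cdot)_+*\psi$. Then $\varsigma''=\psi$ and $|\varsigma-(\cdot)_+|\le K^{-2}$. Write $r=y_j/h$.

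The map $y\mapsto y_+-\chi_jy$ is 1-Lipschitz. By Lemma 9, $R_j$ therefore equals $h\,\varsigma(r+X_j/h)$ plus an affine function of $\xi$, up to an $L^2$ error of $h(o_j+K^{-2})$. Since $\gamma_{j,c}/h=O(h)$, the fundamental theorem of calculus gives
$$h^2\Delta_c\Delta_d\,\varsigma(r+X_j/h)=\gamma_{j,c}\gamma_{j,d}\big(\psi(r+X_j/h)+O_K(h)\big).$$
The cell averages of $g_j(e)$ differ from $g_j(e)$ by $o_j$ in $L^1(\Omega)$, by continuity of $g_j$ at the relevant clear points. Using (17) and $nh^2=1$, we obtain

$$\big\|hPR_j-\tau\,\Psi_n(t,g_j,r)\,g_j\otimes g_j\big\|_{L^1}\le2K^{-2}+o_j,\tag{18}$$

where $o_j$ may depend on $K$, and
$$\Psi_n(t,g,r)=\mathbb E_t\,\psi\Big(r+h^{-1}\sum_{c\ne*}(\xi_c-t)\int_{B_c}g\,d\lambda\Big).$$

*Compactness.* Restrict $g$ to a ball in $C(\Omega)$ containing all values of $g_j$. The random sum in $\Psi_n$ has bounded variance, since $h^{-2}\sum_c\lambda_c^2\le C$. As a function of $r$, $\Psi_n$ is a probability density. Markov's inequality thus gives

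$$1-C/K\le\int_{-K}^K\Psi_n(t,g,r)\,dr\le1.\tag{19}$$

Coupling different values of $t$ by common uniform variables gives
$$|\Psi_n(t,g,r)-\Psi_n(t',g',r')|\le C_K\big(|t-t'|^{1/2}+\|g-g'\|_\infty+|r-r'|\big).$$
The space $C(\Omega)$ is separable. By a diagonal argument, every subsequence has a further subsequence along which $\Psi_n$ converges pointwise to a continuous function $\Psi$. By equicontinuity, the convergence also holds along convergent arguments. The limit satisfies (19).

*Passage to the limit.* By (G2), $\Gamma_j$-almost every point is clear of all $i<j$. The mapping theorem shows that the $o_j$ term in (18) has vanishing integral against $\Lambda_n$. Along the chosen subsequence, it also gives, for every $(p,q)$,
$$\int\tau\phi\,\Psi_n\,g_j(p)g_j(q)\,d\Lambda_n\longrightarrow\int\tau\phi\,g_j(p)g_j(q)\int_{-K}^K\Psi(t,g_j,r)\,dr\,d\Gamma_j.$$
These functions of $(p,q)$ are uniformly bounded, so they converge in $L^1(\Omega^2)$.

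The truncation, the term $2K^{-2}$ in (18), and the replacement of the inner integral by one each cost at most $C/K$. Since the first subsequence was arbitrary, the error in the lemma has upper limit at most $C/K$. Let $K\to\infty$. □

*Proof of Theorem 6(ii).* For almost every $t$, the point $(t,\theta^s)$ is clear of all neurons. At such $t$, Lemmas 8 and 9 give
$$\mathbb E_t[v_\pi\mid\xi_*=s]\to G^s(t),\qquad\max_{c\ne*}\frac1{\lambda_c}\Big|\mathbb E_t[\Delta_cv_\pi\mid\xi_*=s]-\int_{B_c}\nabla G^s(t)\Big|\to0.$$
Both quantities are uniformly bounded. Average or subtract over $s$, as in Section A.2, and apply dominated convergence in (1). This proves the claims for singletons and for pairs containing $*$.

For the other pairs, (8) and Fubini's theorem give, for any bounded family $\phi$,
$$\sum_j\int A_j^s\,(\phi_j-\chi_j\mathcal T_j\phi)\,d\nu=\phi_J(t,\theta^s),$$
because the terms with $\phi_i$, $i<J$, cancel. Taking $\phi=PZ$ and using Lemma 10,
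$$PZ_J(t,\theta^s)=\sum_j\int A_j^s\,\big(\tau\chi_jQ_j+PR_j+\mathrm{rem}_j\big)\,d\nu.$$
Multiply by $6(1-t)$ for $s=0$ and by $6t$ for $s=1$, integrate in $t$, and add. By (1), the left side becomes the step function with values $\mathcal E_{\{c,d\}}/(\lambda_c\lambda_d)$.

On the right, the terms $\mathrm{rem}_j$ vanish in the limit. By (G2), $A_j^s$ is continuous $\Gamma_j$-almost everywhere, so Lemma 11 applies. The step function therefore converges in $L^1$ to (9), which implies the claim. □

### A.5 Proof of Theorem 6(iii) (divergence)

Let $\mu(S)=\int_S(2x-1)\,dx$, so that $\mu([0,1])=0$ and $|\mu(S)|\le\lambda(S)$. For increasing integers $N_i$ chosen below, consider the probability density
$$\varrho(y)=c_0\Big(1+\sum_{i\ge1}4^{-i}\cos(N_iy)\Big)\quad\text{on }[-2,2],$$
where $c_0>0$ normalizes it. It is continuous and positive, so its quantile function is $C^1$. Let $\beta$ be the negative of this quantile function. The game
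$$v_b(S)=\int_0^1\big(\beta(x)+b+\mu(S)\big)_+\,dx=f(b+\mu(S))$$
comes from a network with one ReLU neuron, and $f''=\varrho$ on $[-2,2]$. On that interval, $f$ differs from $c_0f_\infty$ by a quadratic polynomial, where
$$f_l(y)=-\sum_{i\le l}4^{-i}N_i^{-2}\cos(N_iy).$$
For $|b|\le1$, the quadratic contributes nothing to third differences.

Use the dyadic partition with $n$ cells. Let $H_n(F,b)$ be the sum of the third-order FSII of $F(b+\mu(\cdot))$ over the triples with one cell in each of the first three quarters of $[0,1]$. The product $c_1$ of the $\mu$-masses of these quarters is nonzero.

By (1), $|H_n(F,b)|\le Cn^3\sup|F|$. Lemma 7(a), applied to $V(a)=f_l(b+\sum_ca_c\mu(B_c))$, shows that $H_n(f_l,b)\to c_1f_l'''(b)$ uniformly in $b$.

Start with $N_1=8$. Given $N_1,\dots,N_l$, choose a power of two $n_l$, larger than its predecessors, for which this last error is at most one. Then choose $N_{l+1}>\max\{N_l,8^{l+1},n_l^2\}$. This ensures $\sup|f_\infty-f_l|\le n_l^{-4}$, and hence
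$$H_{n_l}(f_\infty,b)=c_1f_l'''(b)+O(1)$$
uniformly in $l$ and $b$. Subtracting consecutive terms gives
$$|H_{n_l}(f_\infty,b)-H_{n_{l-1}}(f_\infty,b)|\ge|c_1|\,2^l\,|\sin(N_lb)|-C.$$
The set of $b\in[-1,1]$ with $|\sin(N_lb)|\le l^{-2}$ has measure $O(l^{-2})$. By the Borel–Cantelli lemma, the right side tends to infinity for almost every $b$. □

*The exceptional bias in Section 5.* For $v(S)=\mu(S)_+$, the only ReLU neuron has $y_j\equiv0$, $R_j=v_\pi$ and $g_j(p)=2p-1$. The derivation of (18) did not use genericity, and all earlier neurons are linear. Thus (18) holds with $r=0$ and an $o_j$ term that tends to zero everywhere.

On uniform partitions, $X_j/h$ converges in law to $\mathcal N(0,\tau/3)$. The density of this law is largest at zero, where it is a constant multiple of $\tau^{-1/2}$. Integrate (18) in $t$, let $n\to\infty$, and then let $K\to\infty$ by dominated convergence. The pair field away from the query cell, divided by $\sqrt n$, converges in $L^1$ to a positive multiple of $(2p-1)(2q-1)$. Pairs containing the query cell contribute $O(1)$ in total, by (14). The total absolute pair attribution is therefore of order $\sqrt n$. □
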